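\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\avg}{\operatorname*{avg}_{\ell\neq\ell'}}
\newcommand{\Risk}{\mathrm{Risk}}

\title{How Much Can Pooling Across Units\\ Improve Noise Ceiling Estimates?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brain scores are divided by noise ceilings, which are usually estimated one recording unit at a time. With $T$ stimuli, these estimates have an error of order $T^{-1/4}$ for weakly driven units. Yet the generative model used to analyze them describes all units as mixtures of the same $K$ latent signals. We ask how much of the error can be removed by using this structure. For repeated trials with Gaussian noise, which may be correlated over units and time, we prove that the best possible mean squared error is of order
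\[
\min\Big\{\frac1{\sqrt T},\ \frac{\sqrt K}{T}+\frac{K}{\sqrt{MT}}\Big\},
\]
where $M$ is the effective number of units with independent noise. Pooling therefore improves the rate exactly when $K\ll\min(\sqrt M,T)$. The rate is attained by one eigendecomposition followed by the usual estimator, with no assumption on the mixing weights. A version without tuning parameters nearly attains it. Averaging the ceilings over units gains at most a logarithmic factor, and we determine, up to the same factor, how high the ceilings must be for a normalized brain score to be estimable. For power-law signal spectra, pooling can improve the worst-case rate only if the exponent exceeds $3/2$.
\end{abstract}

\section{Introduction}

A brain score compares the predictions of a model with neural recordings, relative to the best correlation that the noise allows. This noise ceiling is estimated from repeated trials \citep{sahani,hsu,schoppe}. The estimate appears in a denominator, so its accuracy matters most for units with little signal. A common remedy is to discard them: \citet{nadolskis}, for example, keep only voxels with a ceiling above about $0.33$.

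\citet{maier} analyzed the standard estimators under a generative model of brain recordings. They found that the across-trial variance (ATV) and split-half (SHSB) estimators have an error of order $T^{-1/4}$ for weak units, even when all trials share the same signal. In their model, every unit is a mixture of the same $K$ latent signals. Neither estimator uses this fact. It is therefore natural to ask whether the $T^{-1/4}$ error belongs to the problem or only to the estimators.

Earlier results give two partial answers. \citet[Theorem 8]{collier} determined the minimax rate for the norm of a single noisy vector, which corresponds to the rate $T^{-1/4}$ for an isolated unit. Results on low-rank denoising \citep[e.g.,][]{donoho} bound the error of reconstructing the whole signal, and hence the error of any ceiling computed from the reconstruction. Two further lines of work are close to ours. \citet{caizhang} showed that one singular subspace of a rectangular matrix can be easier to estimate than the other, and \citet{yan} obtained entrywise inference for a low-rank signal covariance. These guarantees require the latent signals to stand above the noise. In neuroscience, \citet{cheveigne} denoise recordings by keeping their most repeatable components, and \citet{kay} estimate the signal covariance across units from repeated trials. To our knowledge, the optimal accuracy of noise ceilings under shared latent signals has not been determined, and neither has the underlying minimax rate for the row norms of a low-rank matrix.

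Here we determine this rate, with no logarithmic gap and no lower bound on the strength of the latent signals. It can be polynomially smaller than both the single-unit and the denoising rate. We then remove the need to know $K$, treat signals that are only approximately low-dimensional, and derive the consequences for brain scores.

\section{Background}

We observe $m$ units responding to $T\ge2$ stimuli in each of $n\ge2$ trials. Trial $\ell$ is a matrix $V^{(\ell)}\in\R^{m\times T}$ whose rows $v_i^{(\ell)}$ have been centered over time. We work in the homogeneous regime of \citet{maier}, in which
\[
V^{(\ell)}=\Theta+H^{(\ell)},
\]
with a deterministic signal $\Theta$ (rows $\theta_i$) and noise $H^{(\ell)}$ (rows $\eta_i^{(\ell)}$). A bar denotes the average over trials, and $\avg$ the average over ordered pairs of distinct trials. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants unless stated otherwise.

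\paragraph{Noise ceiling} With $r_i=|\theta_i|$ and $s_i^2=\E|\bar\eta_i|^2$, the trial-averaged ceiling and the risk of an estimator are
\begin{equation}
NC_i=\frac{r_i}{\sqrt{r_i^2+s_i^2}},\qquad
\Risk=\frac1m\sum_{i=1}^m\E\big(\widehat{NC}_i-NC_i\big)^2 .
\end{equation}
This is the leading term of the correlation between $\theta_i$ and $\bar v_i$ (Remark~\ref{rem:random}).

\paragraph{ATV estimator} Any estimate $\hat x_i$ of $r_i^2$ gives an estimate of the ceiling through
\begin{equation}\label{eq:plug}
\hat r_i=\sqrt{[\hat x_i]_+},\qquad
\hat s_i^2=\frac{1}{n(n-1)}\sum_\ell\big|v_i^{(\ell)}-\bar v_i\big|^2,\qquad
\widehat{NC}_i=\frac{\hat r_i}{\sqrt{\hat r_i^2+\hat s_i^2}} .
\end{equation}
ATV is the choice $\hat x_i=|\bar v_i|^2-\hat s_i^2=\avg\langle v_i^{(\ell)},v_i^{(\ell')}\rangle$.

\paragraph{Brain score} Let $f_i$ be the centered, unit-norm prediction of an encoding model for unit $i$, fitted on independent data. Its true normalized score, and the estimate associated with $\hat r$, are
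\begin{equation}\label{eq:score}
S=\frac1m\sum_i\frac{\langle f_i,\theta_i\rangle}{r_i},\qquad
\hat S=\frac1m\sum_i\operatorname{clip}_{[-1,1]}\frac{\langle f_i,\bar v_i\rangle}{\hat r_i}.
\end{equation}
If $\hat r_i=0$, the term is the sign of its numerator. For ATV, the ratio in $\hat S$ is the usual correlation divided by $\widehat{NC}_i$.

\section{Results}

\subsection{Model of the Recordings}

The units share at most $K$ latent signals if and only if $\operatorname{rank}\Theta\le K$. We assume nothing else about the signal, and the following about the noise.

\begin{assumption}[independent trials]\label{a1}
The matrices $H^{(1)},\dots,H^{(n)}$ are independent, centered and Gaussian.
\end{assumption}

\begin{assumption}[noise correlations]\label{a2}
There are $\sigma>0$, $b\in[1,m]$ and a positive semidefinite matrix $R$ with $R_{ii}\le1$ and $\|R\|\le b$ such that $\operatorname{Var}\langle A,H^{(\ell)}\rangle\le\sigma^2\tr(A^\top RA)$ for all $\ell$ and all $A\in\R^{m\times T}$.
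\end{assumption}

\begin{assumption}[comparable noise levels]\label{a3}
For some $\gamma\ge2$ and all $i$, $s_i^2\ge T\sigma^2/(\gamma n)$.
\end{assumption}

For separable noise, $R$ is the correlation matrix across units and $\sigma^2$ bounds the norm of the temporal covariance. We call $M=m/b$ the \emph{effective number of units}. It equals $m$ for independent noise and $1$ for fully correlated noise. The noise covariance is unknown and may differ between trials. We write $\mathcal P(K)$ for the set of models that satisfy Assumptions~\ref{a1}--\ref{a3} and have $\operatorname{rank}\Theta\le K$. In all lower bounds, $b$ and $M$ are integers.

\subsection{Noise Ceilings of Individual Units}

\paragraph{Pooled estimators} We apply ATV to the $k$ most repeatable components. Define
\[
\hat G=\avg V^{(\ell)}V^{(\ell')\top}\in\R^{m\times m},\qquad
\hat C=\avg V^{(\ell)\top}V^{(\ell')}\in\R^{T\times T}.
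\]
Let $P$ and $Q$ project onto the eigenvectors of the $k$ largest eigenvalues of $\hat G$ and $\hat C$, respectively. The two pooled estimators use \eqref{eq:plug} with
\begin{equation}\label{eq:pooled}
\hat x_i^{\mathrm{spatial}}=(P\hat GP)_{ii},\qquad
\hat x_i^{\mathrm{temporal}}=\avg v_i^{(\ell)\top}Q\,v_i^{(\ell')} .
\end{equation}
The noise level $\hat s_i$ is still computed from the unprojected recordings, so the target remains the ceiling of the original data. Two trials suffice.

\begin{theorem}[minimax rate]\label{thm:rate}
For $1\le K\le T-1$,
\begin{equation}
\rho(K)\lesssim\inf_{\widehat{NC}}\sup_{\mathcal P(K)}\Risk\lesssim\gamma\,\rho(K),
\qquad
\rho(K):=\min\Big\{\frac1{\sqrt T},\ \frac{\sqrt K}{T}+\frac K{\sqrt{MT}}\Big\}.
\end{equation}
The first term of the minimum is attained by ATV. When the second is smaller, it is attained with $k=K$ by spatial pooling if $M\le T$ and by temporal pooling if $M\ge T$.
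\end{theorem}

The proof is in Appendices~\ref{app:upper} and~\ref{app:lower}. The term $\sqrt K/T$ would remain if the latent signals were known. The term $K/\sqrt{MT}$ is the signal that $K$ components can carry while each stays below its spectral detection threshold. Since
\[
\sqrt T\,\rho(K)=\min\big\{1,\ \sqrt{K/T}+K/\sqrt M\big\},
\]
pooling improves the rate exactly when $K\ll\min(\sqrt M,T)$. The signal can thus have far fewer dimensions than there are units or stimuli, and still leave ATV optimal.

\paragraph{Comparison with existing methods} Every estimator that treats units separately, including ATV and SHSB, has worst-case risk $\gtrsim T^{-1/2}$ even for $K=1$ (Remark~\ref{rem:separate}). The denoising bound gives a risk of order $K/T+K/M$. Theorem~\ref{thm:rate} improves on the better of the two. For example, when $K=\sqrt T$ and $M=T^2$, both give $T^{-1/2}$, whereas $\rho(K)\asymp T^{-3/4}$.

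\subsection{Unknown Dimension and Power-Law Spectra}

In practice, $K$ and $M$ are unknown and the signal is not exactly of low rank. Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $n\Theta\Theta^\top/(\sigma^2mT)$, and let $\delta(k)=\sum_{j>k}\lambda_j$ be the signal outside the first $k$ components.

\paragraph{Selection across trials} For $n\ge4$, split the trials into groups of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. From the first group, compute a list of candidates for the vector $r$: ATV, and both pooled estimators for $k=1,2,4,\ldots\le\min(m,T)$. From the second group, compute the unthresholded ATV values $\tilde x_i$. Compare two candidates $a,a'$ by
\begin{equation}\label{eq:test}
\mathcal T(a,a')=\sum_i\frac{a_i-a_i'}{a_i+a_i'}\Big(\tilde x_i-\frac{(a_i+a_i')^2}{4}\Big),\qquad 0/0:=0 .
\end{equation}
Let $\hat r$ be the candidate $a'$ that minimizes $\max_a\mathcal T(a,a')$, and insert it in \eqref{eq:plug}. This comparison adapts the Hellinger tests of \citet{baraud}. It requires none of $K,b,\sigma,\gamma$.

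\begin{theorem}[no tuning parameters]\label{thm:adapt}
Under Assumptions~\ref{a1}--\ref{a3}, for every $\Theta$, the selected estimator satisfies
\[
\Risk\lesssim\gamma\Big[\inf_{k\ge1}\big(\rho(k)+\delta(k)\big)+\sqrt{\frac{\log\log 8T}{MT}}\Big].
\]
\end{theorem}

The trade-off between $\rho(k)$ and $\delta(k)$ is also optimal for spectra that decay like $j^{-\alpha}$.

\begin{corollary}[power laws]\label{cor:power}
Let $\alpha>1$. Over the models that satisfy Assumptions~\ref{a1}--\ref{a3} and $\delta(k)\le k^{1-\alpha}$ for all $k\ge1$, the minimax risk is
\[
\min\Big\{T^{-1/2},\ T^{-\frac{2\alpha-2}{2\alpha-1}}+(MT)^{-\frac{\alpha-1}{2\alpha}}\Big\},
\]
up to constants depending on $\alpha$ and $\gamma$. For $\alpha\le3/2$, ATV is rate-optimal however many units are recorded. For $\alpha>3/2$ and $T\to\infty$, pooling improves the rate exactly when $M\gg T^{1/(\alpha-1)}$.
\end{corollary}

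\subsection{Average Ceilings and Brain Scores}

Studies usually report averages over many units, in which individual errors might cancel. In the worst case, they cancel very little. Define
\[
\bar\rho(K):=\min\Big\{\frac1{\sqrt T\log^2M},\ \frac{\sqrt K}{T\log^2M}+\frac K{\sqrt{MT}}\Big\}.
\]
For $M\ge3$ we have $\bar\rho\ge\rho/\log^2M$. Moreover, $\bar\rho\asymp\rho$ whenever $M/T\le K\le\sqrt M/\log^2M$.

\begin{theorem}[averages over units]\label{thm:avg}
Let $2\le K\le T-1$.
\begin{enumerate}
\item[(a)] If $M$ exceeds an absolute constant, the minimax mean squared error for $\frac1m\sum_iNC_i$ over $\mathcal P(K)$ is $\gtrsim\bar\rho(K)$ and $\lesssim\gamma\rho(K)$.
\item[(b)] Let $\mathcal P(K,\nu)$ contain the models of $\mathcal P(K)$ with $NC_i\ge\nu>0$ for all $i$. On this class, the estimator of Theorem~\ref{thm:rate} gives $\E(\hat S-S)^2\lesssim\gamma\rho(K)/\nu^2$ for every encoding model.
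\item[(c)] For every $A>0$ there are $c_A,M_A>0$ with the following property. If $M\ge M_A$ and $\nu^2\le A\bar\rho(K)$, then every estimator of $S$ has mean squared error at least $c_A$ somewhere on $\mathcal P(K,\nu)$, already for an encoding model with $f_1=\dots=f_m$.
\end{enumerate}
\end{theorem}

Thus, when $\bar\rho\asymp\rho$, $\gamma$ is fixed and $M\to\infty$, brain scores are uniformly estimable if and only if the lower bound $\nu$ on the ceilings satisfies $\nu/\sqrt{\rho(K)}\to\infty$. The proof is in Appendix~\ref{app:avg}.

\section{Discussion}

The $T^{-1/4}$ error identified by \citet{maier} can be avoided when the number of latent signals is small compared with both $\sqrt M$ and $T$. Otherwise, no estimator avoids it. Table~\ref{tab} summarizes the regimes. With four or more trials, the rule \eqref{eq:test} chooses among them from the data.

\begin{table}[h]
\centering\small
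\caption{Optimal root mean squared error and an estimator that attains it.}\label{tab}
\begin{tabular}{lll}
\toprule
Regime & Error & Estimator\\
\midrule
$K\gtrsim\min(\sqrt M,T)$ & $T^{-1/4}$ & ATV\\
Smaller $K$, with $M\le T$ & $K^{1/2}(MT)^{-1/4}$ & spatial pooling\\
Smaller $K$, with $T\le M\le KT$ & $K^{1/2}(MT)^{-1/4}$ & temporal pooling\\
Smaller $K$, with $M\ge KT$ & $K^{1/4}T^{-1/2}$ & temporal pooling\\
\bottomrule
\end{tabular}
\end{table}

The number of trials does not appear in the table. More trials raise the ceiling of a given unit, but leave the order of the worst-case error unchanged. Noise correlations, in contrast, matter directly: if they are unrestricted, then $M=1$ and ATV is optimal for every $K$. The signal spectrum matters as well. \citet{stringer} report an exponent close to $1$ in mouse visual cortex, which is below the threshold $3/2$. Such a decay alone cannot guarantee a faster rate, although pooling may still help on a particular dataset.

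\paragraph{Limitations} The upper bounds assume Gaussian noise, which is stronger than the moment conditions of \citet{maier}, and they cover only the homogeneous regime. We have not optimized the constants or the dependence on $\gamma$. For averages over units, a gap of at most $\log^2M$ remains outside the range where $\bar\rho\asymp\rho$. All results are theoretical, and the size of the gain on real recordings remains to be measured.

\appendix
\section{Mathematical derivations}

We rescale the recordings so that $\sigma^2=n$. Then $\operatorname{Cov}(\bar\eta_i)\preceq I$ and $s_i^2\ge T/\gamma$. We write $\Lambda=\sqrt{mbT}$, so that $\Lambda/(mT)=1/\sqrt{MT}$ and $\min(m,bT)\le\Lambda$.

\subsection{General tools}

\begin{definition}[admissible noise]
A centered Gaussian $m\times T$ matrix $H$ is \emph{admissible} if $\operatorname{Var}\langle A,H\rangle\le3\tr(A^\top RA)$ for all $A$. The average of the noise over any set of at least $n/3$ trials is admissible.
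\end{definition}

\begin{lemma}[noise bounds]\label{lem:noise}
Let $H$ be admissible.
\begin{enumerate}
\item[(a)] For fixed matrices $A,B$,
\[
\E\|AHB\|\lesssim\min\big(\sqrt m\|A\|,\sqrt b\|A\|_F\big)\|B\|+\sqrt b\,\|A\|\|B\|_F .
\]
In particular, $\E\|H\|\lesssim\sqrt m+\sqrt{bT}$.
\item[(b)] If $F_1,\dots,F_N\ge0$ are $L$-Lipschitz for the Frobenius norm, then
\[
\big(\E\max_jF_j(H)^2\big)^{1/2}\lesssim\max_j\E F_j(H)+L\sqrt{b\log 2N}.
\]
\item[(c)] For a bilinear map $\Psi$ and a seminorm $p$, the quantity $\E\,p\big(\avg\Psi(H^{(\ell)},H^{(\ell')})\big)$ is at most the supremum of $\E\,p(\Psi(H,H'))$ over independent admissible $H,H'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Z$ have independent standard normal entries. We use Chevet's inequality, $\E\|AZB\|\lesssim\|A\|_F\|B\|+\|A\|\|B\|_F$, and the fact that an $L$-Lipschitz function of $Z$ has sub-Gaussian deviations of scale $L$ \citep{vershynin}.

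The matrix $\sqrt3R^{1/2}Z$ has the law of $H$ plus an independent centered Gaussian matrix. Jensen's inequality, $\tr R\le m$ and $\|R\|\le b$ give (a). Since $H$ is a $\sqrt{3b}$-Lipschitz image of $Z$, a union bound gives (b).

For (c), split the trials into $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$ trials and apply $\Psi$ to the two noise averages, which are independent and admissible. The mean over all splits gives equal weight to each ordered pair of distinct trials. The triangle inequality concludes the proof.
\end{proof}

\begin{lemma}[from signal power to ceilings]\label{lem:root}
\leavevmode
\begin{enumerate}
\item[(a)] If $r\ge0$ and $x=r^2+2r\beta+\zeta$, then $(\sqrt{[x]_+}-r)^2\le8\beta^2+2|\zeta|$.
\item[(b)] Every estimator of the form \eqref{eq:plug} satisfies $\Risk\le\frac{4\gamma}{mT}\big(\E|\hat r-r|^2+2m\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $y=r^2+2r\beta$. Then $|\sqrt{[x]_+}-\sqrt{[y]_+}|\le\sqrt{|\zeta|}$. If $r>0$, then $|\sqrt{[y]_+}-r|\le|y-r^2|/r=2|\beta|$. If $r=0$, this difference vanishes.

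(b) For nonzero vectors, $\big|z/|z|-z'/|z'|\big|\le2|z-z'|/|z|$. With $z=(r_i,s_i)$ and $z'=(\hat r_i,\hat s_i)$, this gives
\[
(\widehat{NC}_i-NC_i)^2\le\frac{4\gamma}T\big[(\hat r_i-r_i)^2+(\hat s_i-s_i)^2\big].
\]
The variable $\hat s_i^2$ has mean $s_i^2$. It is the squared norm of a centered Gaussian vector with covariance at most $I/(n-1)$. Hence $\operatorname{Var}(\hat s_i^2)\le2s_i^2$, and $\E(\hat s_i-s_i)^2\le\operatorname{Var}(\hat s_i^2)/s_i^2\le2$.
\end{proof}

\begin{remark}\label{rem:random}
For $r_i>0$, let $\beta$ be the component of $\bar\eta_i$ along $\theta_i$, and let $\eta_\perp$ be the remainder. The same argument with $z'=(r_i+\beta,|\eta_\perp|)$ shows that the realized correlation between $\theta_i$ and $\bar v_i$ differs from $NC_i$ by $O(\gamma/T)$ in mean square. Our upper bounds therefore also hold for this definition of the ceiling.
\end{remark}

\subsection{Upper bounds}\label{app:upper}

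Let $e_i=\theta_i/r_i$, with $e_i=0$ if $r_i=0$.

\begin{proposition}[ATV]\label{prop:atv}
ATV satisfies $\E|\hat r-r|^2\lesssim m\sqrt T$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:root}(a) with $\beta_i=\langle e_i,\bar\eta_i\rangle$ and $\zeta_i=\avg\langle\eta_i^{(\ell)},\eta_i^{(\ell')}\rangle$. We have $\E\beta_i^2\le1$. Lemma~\ref{lem:noise}(c) gives $\E|\zeta_i|\le3\sqrt T$.
\end{proof}

\begin{proposition}[pooled estimators]\label{prop:pool}
Let $1\le k\le\min(M,T)$ and $\tau=mT\delta(k)$. Spatial pooling when $M\le T$, and temporal pooling when $M\ge T$, satisfy
\[
\E|\hat r-r|^2\lesssim m\sqrt k+k\Lambda+\tau .
\]
\end{proposition}

\begin{proof}
Write $\Theta=\Theta_1+\Theta_2$, where $\Theta_1$ contains the first $2k$ terms of the singular value decomposition. Since $\tau$ is the sum of the squared singular values after the $k$th, $\|\Theta_2\|_F^2\le\tau$ and $\|\Theta_2\|^2\le\tau/k$.

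\medskip\noindent\textbf{(1) Noise terms, spatial case.} Here $kb\le m\le bT$. Let $\Pi$ project onto the row space of $\Theta_1$, so that $\Theta_1=\Theta\Pi$, and put $X=\|\bar H\Pi\|_F^2$. Then $\E X\le2km$, and
\[
\hat G=\Theta\Theta^\top+\Theta_1\bar H^\top+\bar H\Theta_1^\top+N,\qquad
N=\Theta_2\bar H^\top+\bar H\Theta_2^\top+\avg H^{(\ell)}H^{(\ell')\top}.
\]
By Lemma~\ref{lem:noise}(a),
\[
k\,\E\|\bar H\Theta_2^\top\|\lesssim\sqrt{km\tau}+k\sqrt{b\tau}\le2\sqrt{km\tau}\le\tau+km .
\]
For independent admissible $H,H'$, conditioning on $H'$ gives $\E\|HH'^\top\|\lesssim\sqrt m\,\E\|H'\|+\sqrt b\,\E\|H'\|_F\lesssim\Lambda$. By Lemma~\ref{lem:noise}(c),
\begin{equation}\label{eq:XN}
\E X+k\,\E\|N\|\lesssim\tau+k\Lambda .
\end{equation}

\medskip\noindent\textbf{(2) Noise terms, temporal case.} Here $k\le T$ and $bT\le m$. Let $\Pi$ project onto the column space of $\Theta_1$, put $X=\|\Pi\bar H\|_F^2$, and decompose $\hat C$ in the same way, with all matrices transposed. Now $\E X\le2kbT$, and Lemma~\ref{lem:noise}(a) gives
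\[
k\,\E\|\Theta_2^\top\bar H\|\lesssim k\sqrt{b\tau}+\sqrt{kbT\tau}\le\tau+kbT,
\qquad
\E\|H^\top H'\|\lesssim\sqrt{bT}\,\E\|H\|\lesssim\Lambda .
\]
So \eqref{eq:XN} holds again.

\medskip\noindent\textbf{(3) Signal lost by the projection.} In the spatial case, let $D=\|(I-P)\Theta\|_F^2$, and let $P_*$ project onto the first $k$ left singular vectors of $\Theta$. By the choice of $P$, $\tr(P\hat G)\ge\tr(P_*\hat G)$. Therefore
\[
D-\tau\le2\langle(P-P_*)\Theta,\bar H\Pi\rangle+\tr\big((P-P_*)N\big)
\le2(\sqrt D+\sqrt\tau)\sqrt X+2k\|N\| .
\]
Thus $D\lesssim\tau+X+k\|N\|$, and
\begin{equation}\label{eq:D}
\E D\lesssim\tau+k\Lambda .
\end{equation}
Transposing the argument proves \eqref{eq:D} in the temporal case, with $D=\|\Theta(I-Q)\|_F^2$.

\medskip\noindent\textbf{(4) Spatial pooling.} Let $\theta_i'$ be row $i$ of $P\Theta$. Then $\sum_i(|\theta_i'|-r_i)^2\le D$, and
\[
\hat x_i=|\theta_i'|^2+2\langle\theta_i',(P\bar H\Pi)_i\rangle+(PNP)_{ii}.
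\]
Apply Lemma~\ref{lem:root}(a) with $|\theta_i'|$ in place of $r$. We have $\sum_i\beta_i^2\le\|P\bar H\Pi\|_F^2\le X$. The sum $\sum_i|(PNP)_{ii}|$ is at most the nuclear norm of $PNP$, hence at most $k\|N\|$. The result follows from \eqref{eq:XN} and \eqref{eq:D}.

\medskip\noindent\textbf{(5) Temporal pooling.} Here
\[
\hat x_i=r_i^2+2r_i\,e_i^\top Q\bar\eta_i-|(I-Q)\theta_i|^2+\avg\eta_i^{(\ell)\top}Q\eta_i^{(\ell')} .
\]
Lemma~\ref{lem:root}(a) gives $|\hat r-r|^2\le8p_1(Q)^2+2D+2p_2(Q)$, with the seminorms
\[
p_1(A)=\Big(\sum_i(e_i^\top A\bar\eta_i)^2\Big)^{1/2},\qquad
p_2(A)=\sum_i\Big|\avg\eta_i^{(\ell)\top}A\eta_i^{(\ell')}\Big| .
\]
Since $Q$ depends on the noise, we bound both uniformly over the set $\mathcal A$ of $T\times T$ matrices with rank at most $k$ and norm at most $1$.

Each element of $\mathcal A$ is a product $BB'^\top$ of two $T\times k$ contractions. Taking $1/8$-nets of the factors gives a $1/4$-net of $\mathcal A$ in operator norm with at most $17^{2kT}$ elements. The difference between an element and its approximation has rank at most $2k$, so it is a sum of two elements of $\frac14\mathcal A$. The supremum of any seminorm on $\mathcal A$ is therefore at most twice its maximum on the net.

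For fixed $A\in\mathcal A$, $p_1(A)$ is $1$-Lipschitz in $\bar H$ and has mean at most $\sqrt m$. Lemma~\ref{lem:noise}(b) gives $\E\sup_{\mathcal A}p_1^2\lesssim m+kbT\le m+k\Lambda$.

For $p_2$, Lemma~\ref{lem:noise}(c) reduces the problem to $\sum_i|\eta_i^\top A\eta_i'|$, with independent admissible $H,H'$. Given $H'$, this function of $H$ has Lipschitz constant at most $\|H'A^\top\|_F\le\sqrt k\|H'\|$ and mean at most $\sqrt{3mk}\|H'\|$. Since $\E\|H'\|\lesssim\sqrt m$, Lemma~\ref{lem:noise}(b) gives
\[
\E\sup_{\mathcal A}p_2\lesssim\sqrt{km}\,\big(\sqrt m+\sqrt{bkT}\big)=m\sqrt k+k\Lambda . \qedhere
\]
\end{proof}

If $k>\min(M,T)/2$, then $\rho(k)\ge T^{-1/2}/2$. The two propositions and Lemma~\ref{lem:root}(b) therefore provide, for every $k\ge1$, an estimator with
\begin{equation}\label{eq:upper}
\frac{\E|\hat r-r|^2}{mT}\lesssim\rho(k)+\delta(k),\qquad \Risk\lesssim\gamma\big(\rho(k)+\delta(k)\big).
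\end{equation}
Taking $k=K$ proves the upper bound of Theorem~\ref{thm:rate}.

\subsection{Selection across trials}

\begin{proof}[Proof of Theorem~\ref{thm:adapt}]
Each group has at least two trials and at least $n/3$ trials, so the preceding bounds apply to it up to constants. There are $J\le2\log_2T+3$ candidates. We condition on the first group.

\medskip\noindent\textbf{(1) Mean of the comparison.} For scalars $r,a,a'\ge0$, put $c=(a+a')/2$ and $w=(a-a')/(a+a')$. We claim that
\begin{equation}\label{eq:scalar}
w(r^2-c^2)\ge\tfrac14(r-a')^2-12(r-a)^2 .
\end{equation}
If $c>0$ and $r\le3c$, the left side equals $[(r-a')^2-(r-a)^2]\frac{r+c}{4c}$, and the last factor lies in $[\frac14,1]$. If $r>3c$, the left side is at least $-r^2$. In that case $a,a'\le2r/3$, so the right side is at most $r^2/4-12r^2/9<-r^2$. The case $r=c=0$ is trivial.

\medskip\noindent\textbf{(2) Fluctuations.} In the notation of Proposition~\ref{prop:atv}, applied to the second group,
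\[
\mathcal T(a,a')=\sum_iw_i(r_i^2-c_i^2)+2\sum_iw_i\langle\theta_i,\bar\eta_i\rangle+\sum_iw_i\zeta_i .
\]
Since $|w_i|\le1$, we have $|w_i|r_i\le|w_i|c_i+|r_i-c_i|=\max(|r_i-a_i|,|r_i-a_i'|)$. The second term is therefore Gaussian with standard deviation $\lesssim\sqrt b\,(|r-a|+|r-a'|)$. Simultaneously for all pairs, its absolute value is at most $Z_1\sqrt b\,(|r-a|+|r-a'|)$, where $\E Z_1^2\lesssim\log J$.

Let $Z_2$ be the largest absolute value of the third term over all pairs. We apply Lemma~\ref{lem:noise}(c). Given $H'$, each sum $\sum_iw_i\langle\eta_i,\eta_i'\rangle$ is centered Gaussian with variance $\lesssim b\|H'\|_F^2$. Hence $\E Z_2\lesssim\Lambda\sqrt{\log J}$.

Put $Z=4bZ_1^2+Z_2$. Since $b\le m$ and $\log J\lesssim T$, we have $\E Z\lesssim\Lambda\sqrt{\log J}$. By \eqref{eq:scalar} and $xy\le x^2/8+2y^2$,
\begin{equation}\label{eq:compare}
\mathcal T(a,a')\ge\tfrac18|r-a'|^2-13|r-a|^2-Z\qquad\text{for all candidates }a,a' .
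\end{equation}

\medskip\noindent\textbf{(3) The selected candidate.} Let $a^*$ be the candidate closest to $r$. The statistic $\mathcal T$ is antisymmetric, so \eqref{eq:compare} gives
\[
\tfrac18|r-\hat r|^2-13|r-a^*|^2-Z\le\max_a\mathcal T(a,\hat r)\le\max_a\mathcal T(a,a^*)\le13|r-a^*|^2+Z .
\]
Thus $\E|\hat r-r|^2\lesssim\min_a\E|a-r|^2+\Lambda\sqrt{\log J}$. The list contains ATV and, for each $k\le\min(M,T)/2$, a rank in $[k,2k)$. Propositions~\ref{prop:atv} and~\ref{prop:pool} and Lemma~\ref{lem:root}(b) finish the proof.
\end{proof}

\subsection{Lower bounds for individual units}\label{app:lower}

We use $M$ units with independent white noise, and copy each of them $b$ times, including its noise. Then $s_i^2=T-1$, and Assumptions~\ref{a1}--\ref{a3} hold. The trial averages of the $M$ distinct units are sufficient statistics. In orthonormal coordinates on a $d$-dimensional space of centered sequences, we draw them as
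\begin{equation}\label{eq:prior}
y_i=\sqrt{\kappa u_i/K}\;\Phi g_i+z_i,\qquad i=1,\dots,M .
\end{equation}
Here $\Phi\in\R^{d\times K}$ has orthonormal columns, $g_i$ is uniform on $\{\pm1\}^K$, $u_i\ge0$ and $z_i\sim\mathcal N(0,I_d)$. All of these are independent. The signal has rank at most $K$, and $r_i^2=\kappa u_i$.

The presence of signal in \eqref{eq:prior} can be easy to detect from the total power. We show that, nevertheless, the other units say too little about $\Phi$ to reveal the strength $u_i$ of a given unit. The argument uses a conditional second moment and the overlap of two posterior samples, as in the analysis of spiked matrices \citep{perry,elalaoui}. For a unit vector $a$, we use the standard bounds $\E e^{t\langle g,a\rangle}\le e^{t^2/2}$ and, for $0\le t<1/2$, $\E e^{t\langle g,a\rangle^2}\le(1-2t)^{-1/2}$.

\begin{lemma}[one unit]\label{lem:one}
Let $\mu_0,\mu_1$ be laws on $[0,U]$ whose moments agree up to order $L\ge0$. Let $\xi$ be a bounded symmetric random vector, and $\xi'$ an independent copy. With $u,\xi$ and $z\sim\mathcal N(0,I)$ independent, the laws of $\sqrt u\,\xi+z$ under $u\sim\mu_0$ and $u\sim\mu_1$ have total variation distance at most $2^{-L-2}(\E e^{2U\langle\xi,\xi'\rangle})^{1/2}$.
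\end{lemma}

\begin{proof}
Relative to $\mathcal N(0,I)$, the likelihood ratios of two shifts $\theta,\theta'$ have inner product $e^{\langle\theta,\theta'\rangle}$. By symmetry, the odd moments of $\langle\xi,\xi'\rangle$ vanish. The squared $L^2$ distance between the two mixture likelihood ratios is therefore
\[
\sum_{j>L}\Big(\int u^j\,d(\mu_0-\mu_1)\Big)^2\frac{\E\langle\xi,\xi'\rangle^{2j}}{(2j)!}
\le\sum_{j>L}\frac{\E(U\langle\xi,\xi'\rangle)^{2j}}{(2j)!}\le4^{-L-1}\E e^{2U\langle\xi,\xi'\rangle}.
\]
The total variation distance is at most half the $L^2$ distance.
\end{proof}

\begin{lemma}[posterior overlap]\label{lem:overlap}
In \eqref{eq:prior}, let $\Phi$ be uniformly distributed and let $\kappa\le\frac K{35}\sqrt{d/M}$. Fix $i$ and $(u_j)_{j\ne i}$. Suppose that the event
\[
\mathcal E=\Big\{\Big\|\sum_{j\ne i}u_j^2g_jg_j^\top\Big\|\le100M\Big\}
\]
has probability at least $1/2$, and condition on it. Let $\Phi,\Phi'$ be independent draws from the posterior given $Y=(y_j)_{j\ne i}$, and put $O=\sqrt d\,\Phi^\top\Phi'$. Then, for independent uniform sign vectors $g,g'$,
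\[
\E\exp\Big(\frac{g^\top Og'}{10K}\Big)\le2,
\]
where the expectation includes $Y$.
\end{lemma}

\begin{proof}
Write $W=\|O\|_F^2$, and $\E_{\mathrm{pr}}$ for the expectation over two independent uniform frames.

\medskip\noindent\textbf{(1) Overlap under the prior.} A standard Gaussian $d\times K$ matrix has a polar decomposition $Z=\Phi'(Z^\top Z)^{1/2}$ with independent factors and uniform $\Phi'$. By rotation invariance, $\E(Z^\top Z)^{1/2}=aI$ for a scalar $a$. We have $\E\tr(Z^\top Z)=dK$ and $\E\tr\big((Z^\top Z)^2\big)=dK(d+K+1)\le3d^2K$. H\"older's inequality gives $aK\ge(dK)^{3/2}/(3d^2K)^{1/2}$, that is, $a^2\ge d/3$. Since $\E[Z\mid\Phi']=a\Phi'$, Jensen's inequality yields
\[
\E_{\mathrm{pr}}e^{W/12}\le\E e^{\|\Phi^\top Z\|_F^2/4}=2^{K^2/2}.
\]

\medskip\noindent\textbf{(2) Second moment.} Let $\mathcal L_\Phi$ be the likelihood ratio of $Y$ given $\Phi$ relative to pure noise, and $\E_0$ the expectation under pure noise. Then
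\[
\E_0\mathcal L_\Phi\mathcal L_{\Phi'}=\E\exp\Big(\frac{\kappa}{K\sqrt d}\sum_{j\ne i}u_j\,g_j^\top Og_j'\Big),
\]
where $(g_j)$ and $(g_j')$ are independent and each is conditioned on $\mathcal E$. Removing the conditioning on $(g_j')$ costs a factor of at most $2$. Integrating over $(g_j')$ and then using $\mathcal E$ for $(g_j)$ gives
\[
\E_0\mathcal L_\Phi\mathcal L_{\Phi'}\le2\,\E\exp\Big(\frac{\kappa^2}{2K^2d}\sum_{j\ne i}u_j^2|O^\top g_j|^2\Big)
\le2\exp\Big(\frac{50\kappa^2M}{K^2d}W\Big)\le2e^{W/24}.
\]

\medskip\noindent\textbf{(3) Overlap under the posterior.} Put $\mathcal L=\E_{\mathrm{pr}}\mathcal L_\Phi$ and $X_t=\E_{\mathrm{pr}}[\mathbf 1_{W\ge t}\mathcal L_\Phi\mathcal L_{\Phi'}]$. Then $X_t\le\mathcal L^2$. For the posterior pair, steps (1) and (2) give
\[
\PP(W\ge t)=\E_0\frac{X_t}{\mathcal L}\le\E_0\sqrt{X_t}\le\big(2\,\E_{\mathrm{pr}}[\mathbf 1_{W\ge t}e^{W/24}]\big)^{1/2}
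\le\big(2^{1+K^2/2}e^{-t/24}\big)^{1/2}\le e^{K^2-t/48}.
\]
Thus $\zeta=[W/48-K^2]_+$ satisfies $\PP(\zeta>t)\le e^{-t}$.

\medskip\noindent\textbf{(4) The signs.} Let $q=|Og'|^2/W$, with $q=0$ if $W=0$. Then $q\le K$. Given $O\neq0$, $q$ is a convex combination of squared projections of $g'$ on unit vectors. Moreover, $|Og'|^2/K^2\le48(K^2+\zeta)q/K^2\le48(q+\zeta)$. Integrating successively over $g$, $g'$ and $O$,
\[
\E\exp\Big(\frac{g^\top Og'}{10K}\Big)\le\E e^{0.24(q+\zeta)}\le\frac1{\sqrt{0.52}}\cdot\frac1{0.76}<2 . \qedhere
\]
\end{proof}

\begin{proposition}[changing one unit]\label{prop:change}
Let $1\le K\le d$ and $U\ge1$. Let $\mu_0,\mu_1$ be as in Lemma~\ref{lem:one}, with second moments at most $1$. Suppose that
\[
\kappa\le\kappa_*:=\max\Big\{\frac{\sqrt K}{2U},\ \frac{\sqrt d}{35}\min\Big(\frac1U,\frac K{\sqrt M}\Big)\Big\}.
\]
Then, after possibly decreasing $K$, there is a law of $\Phi$ with the following property. If every $u_j$ has law $\mu_0$ or $\mu_1$, switching the law of one $u_i$ changes the law of $(y_1,\dots,y_M)$ by at most
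\[
2^{-L-1}+2\epsilon,\qquad \epsilon:=5^{\lceil\sqrt M\rceil}e^{-5M/U^2},
\]
in total variation.
\end{proposition}

\begin{proof}
Put $\xi=\sqrt{\kappa/K}\,\Phi g_i$. If $\kappa\le\sqrt K/(2U)$, take a fixed $\Phi$. The units are then independent, and $\E e^{2U\langle\xi,\xi'\rangle}\le e^{2U^2\kappa^2/K}<2$. Lemma~\ref{lem:one} gives the claim.

Otherwise, $\kappa$ is at most the second term of $\kappa_*$. Replacing $K$ by $\min(K,\lceil\sqrt M\rceil)$ leaves this term unchanged. Take $\Phi$ uniform. For a unit vector $a$,
\[
\E\exp\Big(\frac{u_j^2\langle g_j,a\rangle^2}{4U^2}\Big)\le\E\Big(1-\frac{u_j^2}{2U^2}\Big)^{-1/2}\le1+\frac1{2U^2}.
\]
If $\mathcal E$ fails, then $\sum_{j\ne i}u_j^2\langle g_j,a\rangle^2>25M$ for some $a$ in a fixed $1/2$-net of the sphere with at most $5^K$ points. Markov's inequality gives $\PP(\mathcal E^c)\le5^Ke^{(1/2-25/4)M/U^2}\le\epsilon$.

Reveal $u_{-i}=(u_j)_{j\ne i}$, which can only increase the distance. If $\PP(\mathcal E^c\mid u_{-i})>1/2$, bound the conditional distance by $2\PP(\mathcal E^c\mid u_{-i})$. Otherwise, condition also on $\mathcal E$, at a cost of at most $\PP(\mathcal E^c\mid u_{-i})$. These costs average to at most $2\epsilon$.

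After this conditioning, $Y$ has the same law under both hypotheses. Given $Y$, Lemma~\ref{lem:one} applies to $y_i$, with $\Phi$ drawn from its posterior. We have $2U\langle\xi,\xi'\rangle=(2U\kappa/\sqrt d)\,g^\top Og'/K$ and $2U\kappa/\sqrt d\le1/10$. By Lemma~\ref{lem:overlap} and Jensen's inequality, the remaining distance is at most $2^{-L-2}\sqrt2$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:rate}]
Take $d=T-1$, $U=1$ and $L=0$. Let $\mu_0,\mu_1$ be the point masses at $1/4$ and $1$, and draw each $u_i$ uniformly from these two values. Since $\epsilon\le(5e^{-5})^M<0.04$, the two values of $u_i$ give laws at distance less than $0.6$, whatever the other $u_j$ are. For $\kappa\le\kappa_*$ we have $x:=\kappa/d\le1$, and the two values of $NC_i$ differ by
\[
\sqrt{\frac x{1+x}}-\sqrt{\frac x{4+x}}\ge\Big(\frac1{\sqrt2}-\frac12\Big)\sqrt x .
\]
Le Cam's two-point bound, applied to each unit, shows that every estimator has Bayes risk
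\begin{equation}\label{eq:bayes}
\gtrsim\kappa/T\qquad\text{for each }\kappa\le\kappa_* .
\end{equation}
Finally, $\kappa_*\gtrsim T\rho(K)$.
\end{proof}

\begin{remark}\label{rem:separate}
For $M=K=1$, \eqref{eq:bayes} gives a prior on a single signal with Bayes risk $\gtrsim T^{-1/2}$. Give this same signal to all $m$ units. The signal matrix has rank one, and any estimator that uses only the recordings of unit $i$ to estimate $NC_i$ has Bayes risk $\gtrsim T^{-1/2}$.
\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
Here constants may depend on $\alpha$ and $\gamma$. Let $k_*$ be the smallest positive integer with $\rho(k_*)\ge k_*^{1-\alpha}$. Then $k_*\ge2$ and
\[
k_*\asymp\max\Big\{T^{\frac1{2\alpha-2}},\ \min\big(T^{\frac2{2\alpha-1}},(MT)^{\frac1{2\alpha}}\big)\Big\},
\]
so $k_*^{1-\alpha}$ has the claimed order. The upper bound is \eqref{eq:upper} with $k=k_*-1$.

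For the lower bound, use \eqref{eq:bayes} with $K=\min(k_*,T-1)$ and $\kappa=\min(\kappa_*,Tk_*^{1-\alpha})$. Since $\rho(K)\asymp\rho(k_*)$, we have $\kappa/T\gtrsim k_*^{1-\alpha}$. The prior lies in the class, because $\delta(k)\le\kappa/T\le k^{1-\alpha}$ for $k<K$ and $\delta(k)=0$ for $k\ge K$.
\end{proof}

\subsection{Averages over units}\label{app:avg}

To change an average, we switch the laws of all $M$ units, one at a time. Each switch must then cost much less than $1/M$, which we arrange by matching about $\log M$ moments. This use of moment matching follows \citet{cailow} and \citet{wuyang}. We need a version whose second moments stay bounded.

\begin{lemma}[matching moments]\label{lem:match}
There is a continuous function $\psi>0$ on $(0,\infty)$ with the following property. For each $L\ge3$, there are laws $\mu_0,\mu_1$ on $[0,L^2]$, with second moments at most $1$ and equal moments up to order $L$, such that
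\[
\int\frac{d(\mu_0-\mu_1)(u)}{u+t}\ge\psi(t)\qquad\text{for all }t>0 .
\]
\end{lemma}

\begin{proof}
Let $p_L(u)=u\prod_{k=1}^L(1-u/k^2)$ and $\omega(u)=(u-2)(u-3)(u-5)p_L(u)$. The roots of $\omega$ are simple and lie in $[0,L^2]$. Let $\Delta$ be the signed measure with mass $1/\omega'(a)$ at each root $a$. By Lagrange interpolation, $\Delta$ annihilates all polynomials of degree at most $L+2$. By partial fractions,
\[
\int\frac{d\Delta(u)}{u+t}=-\frac1{\omega(-t)},\qquad
0<\omega(-t)\le\Omega(t):=t(t+2)(t+3)(t+5)\prod_{k\ge1}\Big(1+\frac t{k^2}\Big).
\]

We bound the masses uniformly in $L$. For $1\le k\le L$, $|p_L'(k^2)|=\frac{(L-k)!(L+k)!}{2\,L!^2}\ge\frac12$, so $|\omega'(k^2)|\gtrsim k^6$. Also $|\omega'(0)|=30$. For $a\in\{2,3,5\}$, the product formula for the sine gives $|p_L(a)|\ge\sqrt a\,|\sin\pi\sqrt a|/\pi>0$. Hence $\int(1+u^2)\,d|\Delta|\le C_0$ for an absolute constant $C_0$.

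The positive and negative parts $\Delta_+,\Delta_-$ have equal mass. Complete $\Delta_-/C_0$ and $\Delta_+/C_0$ to probability measures $\mu_0$ and $\mu_1$ by adding the same atom at $0$. The lemma holds with $\psi=1/(C_0\Omega)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:avg}]
\textbf{(1) Upper bounds.} The upper bound in (a) follows from Theorem~\ref{thm:rate} and Jensen's inequality.

For (b), put $a_i=\langle f_i,\theta_i\rangle$ and $\hat a_i=\langle f_i,\bar v_i\rangle$, and let $c_i$ be the clipped ratio in \eqref{eq:score}. Then
\[
|c_ir_i-a_i|\le|\hat r_i-r_i|+|\hat a_i-a_i| .
\]
Indeed, without clipping, $c_ir_i-a_i=c_i(r_i-\hat r_i)+(\hat a_i-a_i)$. With clipping at $1$, we have $\hat a_i\ge\hat r_i$, so $0\le r_i-a_i\le(r_i-\hat r_i)+(\hat a_i-a_i)$. Clipping at $-1$ is symmetric. Now use $r_i^2\ge\nu^2T/\gamma$, $\E(\hat a_i-a_i)^2\le1$, \eqref{eq:upper} and Jensen's inequality.

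\medskip\noindent\textbf{(2) Two priors.} Take $L=\lceil\log_2M\rceil+2$, $U=L^2$, the laws of Lemma~\ref{lem:match}, and $\kappa=\kappa_*$. Under prior $j\in\{0,1\}$, all $u_i$ have law $\mu_j$. By Proposition~\ref{prop:change} and the triangle inequality, the two laws of the data have distance at most $M(2^{-L-1}+2\epsilon)$. This is at most $1/4$ for large $M$.

Consider a target $\frac1M\sum_ih(u_i)$, and let $\Gamma=|\int h\,d(\mu_0-\mu_1)|$. Suppose that $\int h^2d\mu_j\le M\Gamma^2/128$ for both $j$. By Chebyshev's inequality, under either prior the target lies within $\Gamma/4$ of its mean with probability at least $7/8$. Thresholding an estimator at the midpoint of the two means gives a test, whose two error probabilities sum to at least $3/4$. So, under one of the priors, the estimator errs by at least $\Gamma/4$ with probability at least $1/4$. Its worst-case mean squared error is at least $\Gamma^2/64$.

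\medskip\noindent\textbf{(3) Lower bound in (a).} Take $d=T-1$ and $x=d/\kappa\ge1$. Then $NC_i=h(u_i)$, with
\[
h(u)=\sqrt{\frac u{u+x}}=\frac1\pi\int_0^x\Big(1-\frac t{u+t}\Big)\frac{dt}{\sqrt{t(x-t)}} .
\]
Lemma~\ref{lem:match} gives $\Gamma\ge\frac1{\pi\sqrt x}\int_{1/2}^1\sqrt t\,\psi(t)\,dt\gtrsim x^{-1/2}$. Also $\int h^2d\mu_j\le1/x$, so step (2) applies for large $M$. The minimax error is $\gtrsim\kappa/T\gtrsim\bar\rho(K)$.

\medskip\noindent\textbf{(4) Proof of (c).} Let $f_i=f$ for all $i$. Use \eqref{eq:prior} with rank $K-1$, in the $d=T-2$ centered directions orthogonal to $f$. Then $\kappa\ge c\,T\bar\rho(K)$ for an absolute constant $c>0$. Add $a\sqrt\kappa\,f$ to every signal, where $a^2=2A/c$. The rank is at most $K$, and the coordinate along $f$ carries no information about the $u_i$. Moreover,
\[
NC_i^2\ge\frac{a^2\kappa}{a^2\kappa+T}\ge\min\Big\{\frac12,\ A\bar\rho(K)\Big\}.
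\]
For large $M$ we have $A\bar\rho(K)\le1/2$, so both priors lie in $\mathcal P(K,\nu)$. The score is $S=\frac1M\sum_ih(u_i)$, with
\[
h(u)=\frac a{\sqrt{a^2+u}}=\frac a\pi\int_0^\infty\frac{dt}{\sqrt t\,(u+a^2+t)} .
\]
Here $0\le h\le1$ and $\Gamma\ge\frac a\pi\int_0^1\psi(a^2+t)\,t^{-1/2}dt$, which is positive and depends only on $A$. Step (2) applies once $M\ge M_A$, and proves (c).
\end{proof}

\end{document}
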